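# Soundness of Natural Reductions with Locks: Undecidability and a Tractable Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** A natural reduction of a parameterized concurrent program is obtained by declaring atomic blocks and global rendezvous points. Enea, Farzan and Klumpp decide the soundness of such reductions in polynomial time when threads do not synchronize. For programs with locks, they prove coNP-hardness and leave the upper bound open. We show that with locks the problem is undecidable, and in fact $\Pi^0_1$-complete. This holds for one atomic block of two actions, symmetric commutativity, and a fixed number of locks that are well nested, acquired in a global order and always released. For rendezvous points alone, it holds with two threads if locks need not be nested or released. We also extend the polynomial-time result to any number of locks and sharpen it to NL-completeness. The extension assumes that threads release all their locks, that a thread's actions determine its lock operations, and that each block holds no lock, shuts out all other lock holders, or satisfies a lock-aware form of Lipton's rule.

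## 1 Introduction

A *reduction* keeps only some interleavings of a concurrent program. It is *sound* if every interleaving can be turned into a retained one by swapping commuting actions. A proof of a postcondition for the reduction then carries over to the whole program. A verifier that accepts reductions from its user must therefore check that they are sound.

Enea, Farzan and Klumpp [4] study this task for *natural reductions*, which add atomic blocks and rendezvous points to the thread template of a parameterized program. Their main theorem decides soundness in polynomial time for programs without synchronization [4, Thm. 4.13]. With locks, they prove coNP-hardness [4, Sect. 6]. They leave open an upper bound for atomic blocks with locks, and ask whether particular locking disciplines admit polynomial-time algorithms. We know of no later progress on either question.

We answer both questions, in their model.

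- *A tractable class.* Suppose that threads release all their locks and that their actions determine their lock operations. Suppose also that each block holds no lock, shuts out all other lock holders, or satisfies Lipton's rule against the actions that its locks do not exclude. Then soundness is NL-complete, for any number of locks and any semi-commutativity relation (Theorem 4.6). Programs without locks are a special case.
- *Undecidability.* Without the condition on blocks, soundness is $\Pi^0_1$-complete, even for one block, symmetric commutativity, and a fixed number of nested, globally ordered locks (Theorem 5.4). If threads may keep locks and need not nest them, it is $\Pi^0_1$-complete even without blocks (Theorem 5.5).

Both results stem from the requirement that the reordered interleaving must itself respect the locks. For the tractable class, we show that sufficiently many copies of a critical section behave like an atomic block. For undecidability, we let many threads with nested locks imitate one thread that locks hand over hand. An atomic block then forces two such teams of threads into a maze that encodes a computation.

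## 2 Parameterized Programs and Reductions

### 2.1 Parameterized Programs

We use the model of [4]. A program $P$ is given by a *thread template* $G$, a finite control flow graph with distinct initial and exit locations. Edges carry *actions* from a set $\mathsf{Act}$, or lock operations $\mathtt{acq}(m)$ and $\mathtt{rel}(m)$. Each action labels at most one edge. A path is *complete* if it leads from the initial to the exit location, and every location lies on a complete path. The labels of complete paths are the *traces*.

A *run* interleaves finitely many threads, each of which executes a trace. A thread may acquire a lock only when nobody holds it, and may release it only when it holds it. Threads may terminate while holding locks. The language $\mathcal L(P)$ consists of the runs with their lock operations erased. Each remaining action keeps the index of its thread.

**Definition 2.1.** A program is

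- *balanced* if, in every trace, the operations on each lock $m$ form a word in $(\mathtt{acq}(m)\,\mathtt{rel}(m))^*$;
- *transparent* if distinct traces have distinct projections to $\mathsf{Act}$;
- *nested* if a thread only releases the most recently acquired lock that it still holds;
- *ordered* if, for some linear order on locks, a thread only acquires locks greater than all those it holds.

In a balanced program, all paths to a location $\ell$ hold the same set $H(\ell)$ of locks, because they can be completed by a common suffix. We call $H(\ell)$ the *lock set* of $\ell$. The lock set $H(a)$ of an action is that of the source of its edge.

### 2.2 Reductions

A *commutativity relation* $I$ is a relation on the actions of $G$, not necessarily symmetric. Its complement $D$ is the *conflict relation*. We write $\tau\sqsubseteq_I\tau'$ if $\tau'$ arises from $\tau$ by repeatedly replacing adjacent actions $a\,b$ of different threads by $b\,a$, where $(a,b)\in I$. We use the following standard fact throughout.

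**Lemma 2.2.** We have $\tau\sqsubseteq_I\tau'$ if and only if every thread has the same action sequence in both, and whenever an occurrence of $a$ precedes an occurrence of $b$ in $\tau$ and $(a,b)\in D$, it also does so in $\tau'$.

*Proof.* Swaps preserve both properties. Conversely, bubble sort transforms $\tau$ into $\tau'$ and swaps each inverted pair exactly once. Each inverted pair belongs to two different threads and lies in $I$. ∎

## 3 Natural Reductions

A *natural reduction specification* [4, Sect. 3] modifies the template in two stages.

First, it designates disjoint *atomic blocks*. Each is a subgraph without lock operations and is contracted to one edge with a fresh label. We take the body of a block to have no edge into its initial location or out of its exit location. Paths then split uniquely into block executions and edges outside blocks.

Second, it inserts *sync-points* $\bullet$ outside the blocks. Erasing them must give back the traces of the contracted template, and the projection to actions must be injective on the new traces.

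Let $K$ be the resulting template with the bodies of the blocks put back. The *phase* of a step is the number of sync-points that precede it in its thread. A run of $K$ is *reduced* if it respects the locks and satisfies two conditions:

- Every block execution is contiguous.
- The steps other than $\bullet$ are ordered by phase, and all threads that have a $j$-th sync-point pass it together, between phases $j-1$ and $j$.

Thus threads wait at a sync-point with the locks they hold, as in the hardness proof of [4]. (Their formula for combining synchronization mechanisms can also be read as allowing lock operations in the middle of a rendezvous. Section 4 uses the reading above. Section 5 is valid under either reading.)

A *representative* of a run is a reduced run whose action sequence lies $\sqsubseteq_I$-above that of the given run. The specification is *sound* if every run of $P$ has a representative.

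**Proposition 3.1.** Soundness for programs with locks is in $\Pi^0_1$.

*Proof.* Deleting a thread from a run or a reduced run leaves a run of the same kind. To test whether an action sequence comes from such a run, it therefore suffices to consider the threads that occur in it. This is a reachability question in a finite product. Unsoundness is witnessed by some $\tau\in\mathcal L(P)$ such that none of the finitely many $\tau'\sqsupseteq_I\tau$ comes from a reduced run. ∎

## 4 Deciding Soundness under a Locking Discipline

Throughout this section, $P$ is balanced and transparent. The action sequence of a thread then determines its trace in $K$, including its phases and block executions. All locations of a block have the same lock set, which we call the lock set of the block.

**Definition 4.1.** A block with lock set $H$ is

- *free* if $H=\emptyset$;
- *exclusive* if $H\neq\emptyset$ and $H$ meets every nonempty lock set of the template;
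- *protected* if no execution of it contains $z$ before $z'$ such that $(z,a),(b,z')\in D$ for some actions $a,b$ whose lock sets are disjoint from $H$.

The last condition is Lipton's rule [10], applied only to the actions that the locks do not keep out of the block. Here and below, "$z$ before $z'$" refers to two different positions, which may carry the same action.

### 4.1 Dependency Chains through Critical Sections

One cannot decide soundness by deleting the lock operations, even when all blocks are free.

**Example 4.2.** Take a template with two branches, a block $z\,z'$ and the sequence $\mathtt{acq}(m)\,b\,a\,\mathtt{rel}(m)$. Let $D=\{(z,a),(b,z')\}$. Without the lock, the block is sound: execute all $b$'s, then all blocks, then all $a$'s. With the lock, consider a run in which two threads execute the second branch, one after the other, between $z$ and $z'$. In a representative, both $b$'s precede the block and both $a$'s follow it. The two threads would hold $m$ at the same time, so the block is unsound.

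The example suggests that a chain of dependencies may move *backwards* through a critical section. We make this precise.

A *cut location* of $K$ is a location that has an empty lock set and is not interior to a block. A *segment* is a nonempty path between cut locations that has no cut location in its interior. Every complete path splits uniquely into segments. A segment is a single action, a single sync-point, an execution of a free block, or a maximal stretch during which the thread holds some lock.

We define four relations on actions.

- $(a,b)\in\mathsf{po}$ if some path begins with $a$ and ends with $b$. This includes $a=b$.
- $(a,b)\in\mathsf{sg}$ if $a$ and $b$ occur in a common segment, in either order.
- $\mathsf{po}_0$ and $\mathsf{sg}_0$ are defined likewise, using only paths and segments whose locations all have empty lock sets.

Composing relations from left to right, put
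$$
\leadsto\;=\;D\circ\big((\mathsf{po}\cup\mathsf{sg})\circ D\big)^+,
\qquad
\leadsto_0\;=\;D\circ\big((\mathsf{po}_0\cup\mathsf{sg}_0)\circ D\big)^+ .
$$

### 4.2 Characterizing Soundness

**Proposition 4.3.** Let every block be free, exclusive or protected. The specification is sound if and only if the following conditions hold.

- **(C1)** No trace of $K$ that contains an action holds a lock at a sync-point.
- **(C2)** There are no $(a,b)\in D$ and traces of $K$ in which $a$ occurs in some phase $i$ and $b$ in some phase $j<i$, respectively.
- **(C3)** No execution of a free block contains $z$ before $z'$ with $z\leadsto z'$.
- **(C4)** No execution of an exclusive block contains $z$ before $z'$ with $z\leadsto_0 z'$.

Without locks, these are essentially the conditions of [4, Props. 4.3 and 4.8].

*Proof.* We treat necessity and sufficiency in turn.

**Necessity.** Every trace can be executed alone and leaves all locks free.

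If (C1) fails, run two copies of the offending trace one after the other. In a representative, they would hold the same lock at the same rendezvous.

If (C2) fails, run the trace containing $a$ and then the trace containing $b$. A representative must keep $a$ before $b$, which contradicts their phases.

Suppose (C3) fails for a block execution $B$. There are actions $a_1,b_1,\dots,a_p,b_p$ with $(a_r,b_r)\in\mathsf{po}\cup\mathsf{sg}$ for all $r$ and
$$
(z,a_1),\ (b_1,a_2),\ \dots,\ (b_{p-1},a_p),\ (b_p,z')\in D .
$$
For each $r$, choose a complete path $\pi_r$ and occurrences of $a_r,b_r$ on it that witness $(a_r,b_r)\in\mathsf{po}\cup\mathsf{sg}$. Let $k$ be the number of locks.

Thread $0$ runs up to and including the action $z$ of $B$. It holds no lock there. We then run $k+1$ threads along $\pi_1$, one after the other, then $k+1$ threads along $\pi_2$, and so on. Finally, thread $0$ finishes.

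Suppose this run has a representative, in which $B$ is contiguous. All copies of $a_1$ follow $z$, and hence follow $B$. We claim that if all copies of $a_r$ follow $B$, then some copy of $b_r$ follows $B$. There are three cases.

- If $b_r$ does not precede $a_r$ on $\pi_r$, the claim is clear.
- If both lie in one execution of a free block, the claim follows because this execution is contiguous.
- Otherwise, a thread on $\pi_r$ holds some lock at every point between $b_r$ and $a_r$. If all copies of $b_r$ preceded $B$, then $k+1$ threads would each hold a lock during $B$. This is impossible.

For $r<p$, all copies of $a_{r+1}$ follow all copies of $b_r$. By induction, some copy of $b_p$ follows $B$. But it must precede $z'$, a contradiction.

If (C4) fails, take such a chain with $\mathsf{po}_0\cup\mathsf{sg}_0$. Write $\pi_r=\rho_r\iota_r\sigma_r$, where $\iota_r$ is the witnessing path or segment, along which no lock is held. Use one thread for each $r$. Execute $\rho_1,\dots,\rho_p$, then thread $0$ up to and including $z$, then $\iota_1,\dots,\iota_p$, then the rest of thread $0$, and finally $\sigma_1,\dots,\sigma_p$. This respects the locks. The same induction applies, and its third case does not arise.

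**Sufficiency.** Assume (C1)–(C4) and take a run of $P$. Delete the threads without actions, and assign to each remaining thread a complete path of $K$ with the same actions and lock operations. By (C1), all steps of a segment lie in one phase. We reorder the run in three steps. Each preserves thread order, the order of conflicting pairs, and the locking rules.

*Step 1: sorting.* Let $\Gamma$ be the possibly infinite graph on the segments of $K$ with two kinds of arcs:

- a *conflict arc* $U\to V$ if $(a,b)\in D$ for some $a$ in $U$ and $b$ in $V$;
- a *flow arc* $U\to V$ if the first location of $V$ is reachable from the last location of $U$.

Finitely many strongly connected components of $\Gamma$ occur in the run. Order them linearly, consistently with reachability in $\Gamma$. The *key* of a step is the pair of its phase and the component of its segment. Sort the run stably by the lexicographic order on keys.

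Keys do not decrease along a thread. By (C2) and the conflict arcs, they do not decrease along a conflicting pair either. Every critical section lies within one segment and so has a single key. Two critical sections on the same lock are therefore either separated by their keys or keep their relative order. Hence the locks are still respected.

Call a maximal factor of steps with equal keys a *layer*. The remaining steps reorder only within layers.

*Step 2: free and protected blocks.* Let $B=z_1\cdots z_n$ be an execution of such a block. Call an action *foreign* if another thread executes it between $z_1$ and $z_n$. We claim that there are no $i<j$ and foreign $a,b$ with $(z_i,a),(b,z_j)\in D$.

For a protected block, this holds because foreign actions have lock sets disjoint from that of the block.

For a free block, $a$ and $b$ lie in the layer of $B$. So $\Gamma$ has a path from the segment of $a$ to the segment of $b$. Split this path at its conflict arcs. A piece without arcs gives a pair in $\mathsf{sg}$, and a piece consisting of flow arcs gives a pair in $\mathsf{po}$. Thus $z_i\leadsto z_j$, contrary to (C3).

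Let $p$ be the least index with $(z_p,a)\in D$ for some foreign $a$, or $p=n$ if there is none. Move $z_1,\dots,z_{p-1}$ to the right and $z_{p+1},\dots,z_n$ to the left, until $B$ is contiguous. By the claim, no conflicting pair is reversed. The order of lock operations is unchanged, and no contiguous execution is split. Repeat this for all free and protected blocks.

*Step 3: exclusive blocks.* Let $B=z_1\cdots z_n$ be an execution of an exclusive block. No other thread holds a lock at any time between $z_1$ and $z_n$. The steps of other threads in this interval therefore form contiguous segments, each a single action or an execution of a free block.

Scan these segments from left to right. Mark a segment $U$ in either of two cases:

- $(c,a)\in D$ for some $a$ in $U$ and some earlier $c$ that belongs to $B$ or to a marked segment;
- an earlier segment of the same thread is marked.

Suppose a marked segment contains an action $b$ with $(b,z_j)\in D$ for a later $z_j$. Tracing the marks back gives $z_i\leadsto_0 z_j$ for some $i<j$, contrary to (C4).

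We may thus reorder the interval into the unmarked segments, then $B$, then the marked segments, keeping the order within each group. This preserves thread order and conflicting pairs. It moves no lock operation and splits no contiguous execution. Repeat this for all exclusive blocks.

All block executions are now contiguous, and the run is ordered by phase. Inserting the rendezvous between the phases gives a representative. ∎

### 4.3 The Decision Procedure

**Algorithm 4.4.** Declare the specification unsound if one of the following searches succeeds, and sound otherwise.

1. Search for a complete path that contains an action and a sync-point with a nonempty lock set.
2. For $(a,b)\in D$, guess a simple path to $b$ and count its sync-points. Search for a path to $a$ with more sync-points.
3. For each free block, search for $z$ before $z'$ in its body with $z\leadsto z'$.
4. For each exclusive block, do the same with $\leadsto_0$.

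**Lemma 4.5.** Algorithm 4.4 tests (C1)–(C4), and the test is in NL.

*Proof.* Whether $m\in H(\ell)$ is determined by the last operation on $m$ along any path to $\ell$. Two distinct actions are related by $\mathsf{sg}$ exactly when a path leads from one of their edges to the other through non-cut locations only. Hence lock sets, the kinds of blocks, the four relations, $\leadsto$ and $\leadsto_0$ are all obtained by a bounded nesting of reachability tests and their negations.

In search 2, the least phase of $b$ is attained on a simple path, so both counters can be capped at the number of locations. Since NL is closed under complement [7, 11], the whole test is in NL. ∎

**Theorem 4.6.** For balanced, transparent programs with any number of locks, soundness of natural reduction specifications whose blocks are free, exclusive or protected is NL-complete. In particular, it is decidable in polynomial time.

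*Proof.* Membership follows from Proposition 4.3 and Lemma 4.5.

For hardness, take a directed graph with vertices $s,t$. Build a template without locks that has a block $z\,z'$ as one branch, and a branch with a single action $a_v$ for every vertex $v$. Let $D$ consist of $(z,a_s)$, $(a_t,z')$ and the pairs $(a_v,a_w)$ for the edges $(v,w)$. Then $z\leadsto z'$ exactly when $t$ is reachable from $s$. So the block is sound exactly when $t$ is unreachable. ∎

**Corollary 4.7.** For balanced, transparent programs, soundness is decidable in polynomial time if there is at most one lock, or if the specification has only sync-points.

*Proof.* With at most one lock, every block is free or exclusive. Without blocks, the condition on blocks is vacuous. ∎

## 5 Undecidability in the Presence of Locks

We now show that neither the condition on blocks nor balancedness can be dropped from Theorem 4.6. We first encode halting in a family of mazes, and then realize the mazes with locks.

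### 5.1 Mazes

Our starting point is a variant of the shift problem of Endrullis, Shallit and Smith [3]. Let $\Theta=\{0,1,\triangleright,\triangleleft,\square\}$. A word over $\Theta^2$ has two *tracks*, its two projections.

**Lemma 5.1.** From a deterministic Turing machine $M$ one can compute a nonempty regular language $R$ over $\Theta^2$ with the following properties. Every $w\in R$ has tracks
$$
\triangleright\, s_1\triangleleft\,\square^{n'}\qquad\text{and}\qquad \square^{n}\triangleright s_2\,\triangleleft
$$
for some $s_1,s_2\in\{0,1\}^*$ and $n,n'\ge1$. Moreover, $M$ halts on the blank tape if and only if $s_1=s_2$ for some $w\in R$.

*Proof.* Code the symbols of configurations and a separator $\#$ by binary words of equal length. Let $s_1=c_1\#\cdots c_r\#$, $s_2=d_1\#\cdots d_r\#$ and $n=|c_1\#|$.

Require that $c_1$ is an initial configuration padded with blanks and that $d_r$ is a halting configuration. For $j<r$, require that $c_{j+1}$ is the successor of $d_j$ on a tape of the same length. Then $d_j$ stands directly below $c_{j+1}$, so a finite automaton can check all requirements. Finally, $s_1=s_2$ holds exactly when $c_j=d_j$ for all $j$, in which case $c_1,\dots,c_r$ is a halting computation. ∎

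Define two sets of *colours*:
$$
C_X=\{\bot,\top\}\cup(\Theta^2\times\{0,\dots,8\}),\qquad
C_Y=\{\bot,\top\}\cup(\Theta\times\{0,\dots,8\}).
$$
To *expand* a word, replace each letter $p$ by $(p,0)\cdots(p,8)$, and add $\bot$ in front and $\top$ at the end. Let $L_X$ be the set of expansions of the words in $R$. Let $L_Y$ be the set of expansions of the words $\triangleright s\triangleleft$ with $s\in\{0,1\}^*$. Both languages are regular. We number the letters of the original word from $0$ and the positions of its expansion from $-1$. Letter $t$ thus occupies positions $9t,\dots,9t+8$.

Exactly the following pairs in $C_X\times C_Y$ are *passable*. Here $p=(p_1,p_2)\in\Theta^2$.

- **(P1)** Every pair containing $\top$, the pair $(\bot,\bot)$, and $((p,i),\bot)$ when $p_2\neq\triangleleft$.
- **(P2)** $((p,i),(\triangleright,0))$ when $i=0$ and $p_1=\triangleright$, or when $i=6$ and $p_2=\triangleright$.
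- **(P3)** $((p,i),(q,j))$ with $(q,j)\neq(\triangleright,0)$, in three cases:
  - *lane:* $i\equiv j\pmod 3$, except at a *stop*, where either $(i,j)=(0,0)$ and $p_1=q=\triangleleft$, or $(i,j)=(6,0)$ and $p_2=q=\triangleleft$;
  - *first gate:* $(i,j)\in\{(1,0),(2,0)\}$ and $p_1\neq q$;
  - *second gate:* $(i,j)\in\{(6,1),(6,2)\}$ and $p_2\neq q$.

This relation does not depend on $M$.

A pair $(u,v)\in L_X\times L_Y$ defines a *maze*. Its cells are the pairs $(x,y)$ of positions, and a cell is passable if $(u_x,v_y)$ is. The cell lies in column $x$, in row $y$ and on diagonal $x-y$. Two cells are *neighbours* if each coordinate differs by at most one.

A *route* is a sequence of passable cells from the first cell $(-1,-1)$ to the last cell, with steps $(1,0)$, $(0,1)$ or $(1,1)$. The maze is *sealed* if no sequence of neighbouring passable cells joins the first cell to the last.

The maze can be entered along two diagonals, which compare $s$ with $s_1$ and with $s_2$. Each ends in a stop unless a mismatch opens a gate.

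**Lemma 5.2.** If $M$ does not halt, every maze in $L_X\times L_Y$ has a route. If $M$ halts, some maze is sealed.

*Proof.* Let $u$ expand $w\in R$, with $s_1,s_2,n$ as in Lemma 5.1. Let $v$ expand $\triangleright s\triangleleft$.

Suppose $M$ does not halt. Then $s\neq s_e$ for some $e\in\{1,2\}$. Let $t\geq1$ be the first index at which $\triangleright s\triangleleft$ and $\triangleright s_e\triangleleft$ differ.

- If $e=1$, go along row $-1$ to column $0$ and step to $(0,0)$. Follow diagonal $0$ to $(9t,9t)$. Pass the first gate to reach $(9t+3,9t)$.
- If $e=2$, go along row $-1$ to column $9n+6$ and step to $(9n+6,0)$. Follow this diagonal to row $9t$. Pass the second gate to reach $(9(n+t)+6,9t+3)$.

By the choice of $t$, no stop is met. We are now in a positive row, on a diagonal congruent to $3$ modulo $9$. Such a diagonal contains no stops. Follow it to the last row or column, which is entirely passable, and continue to the last cell.

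Suppose $M$ halts. Choose $w$ and $s$ with $s=s_1=s_2$, and put $T=|s|+1$. The last letter of $w$ has index $n+T$. Let $Z$ consist of

- the cells $(x,-1)$ with $x<9(n+T)$, and
- the cells of the diagonals $0$ and $9n+6$ in rows $0,\dots,9T-1$.

The set $Z$ contains the first cell but not the last. We show that it contains every passable neighbour of its cells.

No cell of $Z$ has a neighbour in the last row or column. Outside the last column, $Z$ contains all passable cells of rows $-1$ and $0$. Column $-1$ is impassable in rows $0,\dots,9T$. A passable neighbour outside $Z$ must therefore fall under (P3), and its diagonal must be at distance at most $2$ from $0$ or from $9n+6$.

At distance $0$, the cell lies in row $9T$ and is a stop, so it is impassable. At distance $1$ or $2$, it is not a lane cell and must be a gate. First gates lie on diagonals congruent to $1$ or $2$ modulo $9$, and second gates on diagonals congruent to $4$ or $5$. So there are two cases, each for some $t\leq T$:

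- The cell is a first gate on diagonal $1$ or $2$. It compares letter $t$ of $\triangleright s\triangleleft$ with letter $t$ of the first track.
- The cell is a second gate on diagonal $9n+4$ or $9n+5$. It compares that letter with letter $n+t$ of the second track.

In both cases the letters agree, so the gate is impassable. ∎

### 5.2 From Mazes to Locks

There are two *teams*, $X$ and $Y$, with colours $C_X$ and $C_Y$. A *type* of a team is either a singleton set of its colours, called a *main* type, or a two-element set other than $\{\bot,\top\}$, called a *bridge* type. Types of different teams are regarded as distinct. We define a symmetric relation of *exclusion*.

- Two types of the same team exclude each other unless one is a proper subset of the other. In particular, every type excludes itself.
- An $X$-type $S$ and a $Y$-type $S'$ exclude each other if $S\times S'$ contains no passable pair.

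Introduce one lock for each unordered pair of types that exclude each other, including each type paired with itself. Order these locks linearly. Their number does not depend on $M$.

A *section* of type $S$ is the following code. It acquires, in increasing order, the locks of all pairs involving $S$. It then executes two actions $\mathsf{in}$ and $\mathsf{out}$, and releases the locks in decreasing order. Every copy of this code in a template has its own two actions. A section is *open* between $\mathsf{in}$ and $\mathsf{out}$. A *$\bot$-section* is a section of type $\{\bot\}$.

A sequence of such actions is *compatible* if no two sections that exclude each other are open together. The section actions of every run form a compatible sequence. Conversely, a compatible sequence respects the section locks if we insert the lock operations *tightly*, with acquisitions directly before $\mathsf{in}$ and releases directly after $\mathsf{out}$.

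A *chain* is a nonempty compatible sequence of complete sections of one team, such that some section is open at every inner point. In a chain, main sections are pairwise disjoint, and so are bridges. This has two consequences.

- **(A)** If the chain has a main section, then every bridge overlaps some main section. A bridge contains the colour of every main section that it overlaps.
- **(B)** The $\mathsf{out}$ of a main section is directly followed by the $\mathsf{in}$ of the next main section, if there is one. The only section open in between is a bridge that contains both colours.

For a word $u$ in $L_X$ or $L_Y$, take $N$ sections with the successive types $\{u_{-1}\},\{u_{-1},u_0\},\{u_0\},\{u_0,u_1\},\dots,\{\top\}$. The *standard chain* of $u$ is
$$
\chi(u)=\mathsf{in}_1\ \mathsf{in}_2\ \mathsf{out}_1\ \mathsf{in}_3\ \mathsf{out}_2\cdots\mathsf{in}_N\ \mathsf{out}_{N-1}\ \mathsf{out}_N .
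$$
Call a shuffle of an $X$-chain and a $Y$-chain *entangled* if it is compatible and has a moment at which a $\bot$-section of each team is open.

**Lemma 5.3.** Let $(u,v)\in L_X\times L_Y$.

1. If the maze is sealed, then $\chi(u)$ and $\chi(v)$ have no entangled shuffle.
2. If the maze has a route, then any two chains whose main sections spell nonempty prefixes of $u$ and $v$ have an entangled shuffle.

*Proof.* (1) Suppose an entangled shuffle exists, and follow it from the moment at which both $\bot$-sections are open. The *current* section of a team is its first section that has not yet closed, or its last section if all have closed. A current section is always open or of type $\{\top\}$.

Each section of a standard chain stands for one position or two consecutive positions of the word. By compatibility and (P1), the two current sections always stand for a set of cells that contains a passable cell. When a current section changes, the old and new sets of cells lie in a common $2\times2$ square. We obtain a sequence of neighbouring passable cells from the first cell to the last, a contradiction.

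(2) Run each chain up to and including the $\mathsf{in}$ of its $\bot$-section. By (A), all sections opened so far contain $\bot$, and $(\bot,\bot)$ is passable.

Now follow the route. At a cell $(x,y)$, the main sections for $u_x$ and $v_y$ are open. For a step to $(x',y')$, first let each team whose coordinate changes run up to and including the $\mathsf{out}$ of its main section. Then let each such team execute the next $\mathsf{in}$.

By (A) and (B), during the first part all open $X$-sections contain $u_x$ and all open $Y$-sections contain $v_y$. During the second part, they contain $u_{x'}$ and $v_{y'}$. Both pairs are passable, so the shuffle stays compatible.

Eventually the route ends, or it asks a team to advance whose chain has no further main section. Let such a team complete its chain while the other waits. By (A), all its remaining sections contain its present colour, so this is compatible. The other team then completes its chain alone. ∎

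### 5.3 Atomic Blocks

**Theorem 5.4.** There is a constant $k$ such that soundness of atomic blocks is $\Pi^0_1$-complete for programs with $k$ locks. This holds even if the program is balanced, transparent, nested and ordered, the commutativity relation is symmetric, and the specification consists of one block of two actions and no sync-points.

*Proof.* By Proposition 3.1, it suffices to construct from $M$ an instance that is sound exactly when $M$ does not halt.

**Construction.** Add three locks $r_X<r_Y<m$, smaller than all section locks. For a team $Q$, let $e_Q$ be the lock by which its type $\{\bot\}$ excludes itself. Write $\mathtt{test}(l)$ for $\mathtt{acq}(l)\,\mathtt{rel}(l)$. The template has the following branches.

- *Walkers.* For each team $Q$, one branch executes the *prologue* $\mathtt{acq}(r_Q)\ \mathtt{test}(m)$. It then executes the main sections of a word of $L_Q$ in order, and finally $\mathtt{rel}(r_Q)$. We obtain it from a trimmed automaton for $L_Q$ by replacing each transition with a section.
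- *Bridges.* For each bridge type, one branch consists of a single section of this type.
- *Trigger.* One branch is $\mathtt{acq}(m)\ \mathtt{test}(e_X)\ \mathtt{test}(e_Y)\ z\ z'\ \mathtt{rel}(m)$. Its *prologue* is the part before $z$.

The block is $z\,z'$. The relation $D$ is the least symmetric relation in which

- any two actions of the same team conflict, including an action with itself;
- $z$ conflicts with the $\mathsf{out}$ of every $\bot$-section;
- $z'$ conflicts with the $\mathsf{in}$ of every $\bot$-section.

The program is balanced, transparent, nested and ordered, and its number of locks does not depend on $M$.

**If $M$ halts, the block is unsound.** Take a sealed maze $(u,v)$. Let one walker of each team execute its prologue, and let a trigger run up to and including $z$. The $X$-walker and suitable bridge threads then execute $\chi(u)$, with tight lock operations. Next, team $Y$ executes $\chi(v)$ in the same way. Finally, all threads finish.

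A representative preserves the order within each team, so it contains a compatible shuffle of $\chi(u)$ and $\chi(v)$. Both $\bot$-sections open before $z'$ and close after $z$. Since the block is contiguous, both are open while it executes. This contradicts Lemma 5.3(1).

**If $M$ does not halt, the block is sound.** Take any run. Let $\xi$ and $\eta$ be its sequences of $X$-actions and $Y$-actions. Cut each sequence into chains, at all points where none of its sections is open.

Walkers of a team $Q$ run one after the other, because of $r_Q$. There is no bridge type $\{\bot,\top\}$. So by (B), the main sections of a chain are consecutive main sections of a single walker. A chain thus contains at most one $\bot$-section. If it contains one, its main sections spell a prefix of that walker's word.

The block executions are pairwise disjoint, because of $m$. Let them be $B_1,\dots,B_h$ in order. A block execution *meets* a $\bot$-section if their time intervals intersect. We make two observations.

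- *A block execution meets at most one $\bot$-section of each team.* Between two such sections, the later walker tests $m$. If the block execution met both, its trigger would hold $m$ throughout this gap.
- *A $\bot$-section meets at most one block execution.* Between two block executions, the later trigger tests $e_X$ and $e_Y$. If the section met both, it would hold one of these locks throughout this gap.

We can therefore write
$$
\xi=\xi_0\,\gamma_1\,\xi_1\cdots\gamma_h\,\xi_h,\qquad
\eta=\eta_0\,\delta_1\,\eta_1\cdots\delta_h\,\eta_h .
$$
Here $\gamma_l$ is the chain whose $\bot$-section meets $B_l$, or is empty if there is none. Each $\xi_l$ is a concatenation of chains whose $\bot$-sections lie entirely after $B_1,\dots,B_l$ and entirely before $B_{l+1},\dots,B_h$. The same holds for $\delta_l$ and $\eta_l$.

For each $l$, we form a sequence $\omega_l$.

- If $\gamma_l$ and $\delta_l$ are both nonempty, Lemmas 5.2 and 5.3(2) give an entangled shuffle of them. Insert $B_l$ at a moment when both $\bot$-sections are open.
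- If only one is nonempty, insert $B_l$ into its $\bot$-section.
- If both are empty, let $\omega_l=B_l$.

Consider
$$
\xi_0\,\eta_0\ \omega_1\ \xi_1\,\eta_1\cdots\omega_h\ \xi_h\,\eta_h .
$$
This sequence is compatible, keeps the order within each team, and executes each block contiguously. A $\bot$-section that lay entirely before or after $B_l$ still does so. One that met $B_l$ still has its $\mathsf{in}$ before $z'$ and its $\mathsf{out}$ after $z$. Hence all conflicting pairs keep their order.

It remains to insert the lock operations. Insert those of the sections tightly. Put the prologue of the $l$-th trigger directly before $\omega_l$, where no section is open, and its $\mathtt{rel}(m)$ directly after $z'$.

Put a walker's prologue directly before the chain containing its $\bot$-section. If that chain is part of $\omega_l$, put it before the trigger's prologue instead. Put the walker's $\mathtt{rel}(r_Q)$ directly after its last section. At each walker's prologue, $m$ is free. So is $r_Q$, because the previous walker of the team ended in an earlier chain. The result is a representative. ∎

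### 5.4 Synchronous Reductions

For balanced, transparent programs, sync-points alone are tractable by Corollary 4.7. This changes when threads may terminate holding a lock.

**Theorem 5.5.** There is a constant $k$ such that soundness of specifications without atomic blocks is $\Pi^0_1$-complete for transparent programs with $k$ locks, where locks need not be nested or released. This holds even if all actions commute, every run has at most two threads, and every thread passes exactly one sync-point.

*Proof.* The template has one branch for each team $Q$. It acquires $r_Q$, which it never releases. It then executes, by itself, the standard chain of a word of $L_Q$ with tight lock operations. Overlapping sections of a standard chain have disjoint sets of locks, so one thread can do this.

The branch is obtained from an automaton for $L_Q$ that remembers the previous colour, with fresh actions for each transition. It also has one extra action directly after the first $\mathsf{in}$. The sync-point is placed between these two actions. The actions determine the path, so the required injectivity holds. Let $D=\emptyset$.

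Because of $r_X$ and $r_Y$, every run has at most one thread per team. Every pair $(u,v)\in L_X\times L_Y$ occurs in a run, since the two threads can execute one after the other. Runs with fewer than two threads have representatives trivially.

Consider a run with two threads. In a representative, both initial $\mathsf{in}$ actions precede both extra actions, so the shuffle of $\chi(u)$ and $\chi(v)$ is entangled. Conversely, an entangled shuffle as constructed in Lemma 5.3(2) begins with these two $\mathsf{in}$ actions. Inserting the rendezvous and the extra actions after them gives a representative.

By Lemmas 5.2 and 5.3, the specification is sound exactly when $M$ does not halt. Proposition 3.1 gives the upper bound. ∎

**Corollary 5.6.** For either class of instances in Theorems 5.4 and 5.5, no proof system with mechanically checkable finite proofs certifies exactly the sound specifications.

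*Proof.* Such a system would make a $\Pi^0_1$-complete set recursively enumerable. ∎

## 6 Related Work

The closest work is that of Enea, Farzan and Klumpp [4]. The model, the dependency chains and the comparison of phases are theirs. So is the use of a lock that is never released to limit the number of threads. Section 4 extends their criteria to locks. Its new ingredients are the backward step through critical sections, justified by using $k+1$ copies of a thread, and the sorting argument that preserves the locking rules. Collapsing a block onto one of its actions goes back to Lipton [10].

Conflict serializability is decidable for finite-state systems with a bounded [1] or unbounded [2] number of threads. Its complexity is also studied in [5]. Under nested locking, certain patterns of atomicity violations can be detected algorithmically [6, 9]. These problems ask whether a forbidden pattern occurs in some run. Soundness additionally asks for a *reordered* run that respects the locks, and Theorem 5.4 exploits this requirement. Alur, McMillan and Peled [1] express several correctness conditions as inclusions up to semi-commutation and prove sequential consistency undecidable. In our setting, the reduced language cannot be chosen freely, since it is derived from the program itself.

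Viewing schedules of two locked transactions as monotone paths among obstacles is classical; see [12]. Kahlon, Ivančić and Gupta [8] use overlapping critical sections to simulate communication between threads, and show that nesting restores decidability of pairwise reachability for pushdown threads. In Theorem 5.4, nesting does not help, because conflicts tie the critical sections of different threads into one overlapping chain. Lemma 5.1 adapts the encoding of [3].

## 7 Conclusion

Soundness of natural reductions with locks is $\Pi^0_1$-complete. For atomic blocks, this remains true under nested, globally ordered locking with a fixed number of locks. For balanced, transparent programs whose blocks are free, exclusive or protected, the problem is NL-complete. A verifier can therefore check this class exactly, with any number of locks, by graph reachability.

Our constant $k$ is large, and we have not optimized it. For balanced, transparent programs, one lock is tractable, and the least number of locks that gives undecidability remains open. We also leave open the case in which no thread ever holds two locks at once, and whether transparency can be dropped from Theorem 4.6.
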